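# The Price of Limited Look-ahead in Gaussian Belief Space for Minimum Sensing Navigation along a Given Corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for minimum sensing navigation, such as IG-PRM\*, choose every covariance of a belief path in advance. We ask how much extra information a robot must acquire if it follows a given route through given convex cells but sees only a distance $L$ ahead. Suppose that admissible covariances never exceed the motion noise accumulated over a distance $\tau$. We prove that, in every dimension $d\ge2$, the best long-run competitive ratio is $1+\Theta((1+L/\tau)^{-2})$, with absolute constants. With no look-ahead, and without the bound on covariances, a memoryless projection rule pays at most twice the optimum, plus a term depending only on $d$ and the initial and goal covariances. The factor 2 is exact for this rule, and no policy without look-ahead achieves 1.41 in high dimension. Both upper bounds fail for general non-convex covariance constraints.

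## 1 Introduction

In minimum sensing navigation (Pedram et al. 2022), a robot's position covariance grows as it travels. The robot pays for the information needed to keep its confidence ellipsoid away from obstacles. Zinage et al. (2023) address this problem with IG-PRM\*, a roadmap whose nodes are pairs of a position and a covariance. Of the $d(d+3)/2$ sampled dimensions, $d(d+1)/2$ serve only to decide, before departure, how the robot will sense.

Two ingredients of that work suggest that much of this foresight may be unnecessary. In free space it is optimal to move first and sense at the last moment. Also, the lossless refinement of a roadmap path proceeds forward in time and never consults later nodes. Near obstacles, however, many ellipsoids fit through the same passage, and the best choice depends on passages still to come.

This leads to our question: *once the route and a safe corridor are fixed, how far ahead must the sensing be planned?* We show that foresight is worth at most a factor of 2 in the long run, whatever the dimension. When uncertainty is bounded, the worst-case loss decays as the inverse square of the look-ahead distance, and no faster.

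## 2 Related work

### 2.1 Minimum sensing navigation

Pedram et al. (2022) established the triangle inequality for the cost used here and the reduction to lossless chains. Pedram and Tanaka (2023) smooth sampled paths by a sequence of convex programs. With the route fixed, the problem is a Gaussian sequential rate-distortion problem, of the kind that Tanaka et al. (2017) solve by semidefinite programming. These methods take all constraints as known. Convex corridors are a standard intermediate product of motion planners (Liu et al. 2017).

### 2.2 Online approximation by ellipsoids

Without motion noise, our problem is to maintain nested ellipsoids online. The closest earlier work is that of Makarychev et al. (2022), who analyze a greedy ellipsoid update with the Gaussian relative entropy as a potential. They obtain a dimension-dependent rounding guarantee. We use the same potential, together with the Pythagorean inequality for Bregman projections (Bregman 1967; Kulis et al. 2009). Our additional observation is that motion noise dissipates this potential at a rate that controls the excess sensing cost. Nikolov et al. (2026) study a related noiseless problem that arises in online matrix factorization.

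### 2.3 Online optimization with predictions

For chasing general convex bodies, the competitive ratio grows with the dimension (Friedman and Linial 1993; Sellke 2020). With a prediction window $w$, suitable growth conditions give ratios $1+O(1/w)$ (Lin et al. 2012, 2020). Smooth, strongly convex problems with quadratic switching costs admit exponential decay in $w$ (Li et al. 2021). Our problem falls strictly between these two behaviors.

The use of turnpike estimates for receding-horizon control is well established (Grüne 2013). We derive ours from an energy inequality on nested intervals, in the manner of Saint-Venant's principle (Toupin 1965). One of our lower bounds adapts the random nested sets of Karp et al. (1990).

### 2.4 Technical contributions

All comparisons are with the best sensing schedule for the same route and constraints.

1. For convex constraints and bounded uncertainty, receding-horizon planning has long-run ratio at most $1+24(\tau/L)^2$. No policy improves the exponent in any dimension $d\ge2$ (Theorems 4 and 5).
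2. For convex constraints and no look-ahead, a projection rule has long-run ratio exactly 2. No policy without look-ahead achieves 1.41 for large $d$ (Theorems 2 and 3).
3. For general non-convex constraints, the best deterministic ratio without look-ahead is $d$. With bounded uncertainty, the best randomized worst-case loss is of order $\tau/L$ for large $L$ (Theorem 6).

We know of no earlier competitive analysis of this sensing problem with motion noise.

### 2.5 Outline of the paper

Sections 3 and 4 give the model and the main theorem. Section 5 presents two algorithms, which are analyzed in Sections 6 and 7. Section 8 treats non-convex constraints, and Section 9 concludes. The remaining proofs are in the appendices.

### 2.6 Notation and convention

$\mathbb S^d_+$ is the cone of positive definite $d\times d$ matrices, and $\preceq$ is the Loewner order. We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $\ln^+t=\max\{0,\ln t\}$. The eigenvalues of $X$ are $\lambda_i(X)$. Put
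$$f(p)=\ln(1+1/p),\qquad F(P)=\operatorname{Tr}f(P)=\ln\det(P+I)-\ln\det P .$$
Since $f$ is convex, $F$ is convex and $F(P)\ge\sum_i f(P_{ii})$.

## 3 Preliminaries

### 3.1 Dynamic model

We use the model of Zinage et al. (2023). The route has way points $x_0,\dots,x_K$ and step lengths $\ell_k=\|x_k-x_{k-1}\|>0$. Let $s_k=\ell_1+\dots+\ell_k$ and $S=s_K$. The initial covariance is $P_0\succ0$, and the noise per unit length is $W\succeq0$. The robot reaches $x_k$ with covariance
$$\hat P_k=P_{k-1}+\ell_kW$$
and then chooses a new covariance $P_k$.

### 3.2 Information cost

The cost of changing a covariance $X$ to $Y$ is
$$\delta(X,Y)=\min_{0\prec Z\preceq X,\;Z\preceq Y}\ln\frac{\det X}{\det Z}=\sum_i\ln^+\lambda_i(Y^{-1}X).\tag{1}$$
The second equality follows from Lemma 1 of Pedram et al. (2022). Thus $\delta$ is twice their $\mathcal D_{\rm info}$. The travel cost is fixed by the route, so we omit it.

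**Lemma 1.** *The function $\delta$ is nondecreasing in its first argument and satisfies the triangle inequality. For $V\succeq0$,*
$$\delta(X+V,Y+V)\le\delta(X,Y),\qquad \delta(X,Y)-\delta(Y,X)=\ln\det X-\ln\det Y.\tag{2}$$

*Proof.* See Appendix A. ∎

### 3.3 Corridors and admissible sets

Safety of the transition leaving $x_k$ requires $P_k$ to lie in an *admissible set* $\mathcal K_k\subseteq\mathbb S^d_+$. The transition leaving $x_0$ is assumed safe. Throughout, each $\mathcal K_k$ is nonempty, relatively closed and downward closed in the Loewner order. The goal condition is $\mathcal K_K\subseteq\{P:P\preceq P_{\rm final}\}$. Put
$$\Delta=\ln^+\left(\det P_{\rm final}/\det P_0\right).$$

A *convex corridor* assigns to each transition a closed convex cell that must contain the moving confidence ellipsoid. At confidence parameter $\chi^2$, a half-space $a^\top x\le b$ of the cell imposes
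$$\max_{0\le t\le1}\Big\{a^\top\big((1-t)x_k+tx_{k+1}\big)+\chi\sqrt{a^\top(P_k+t\ell_{k+1}W)a}\Big\}\le b .$$
The left side is a continuous, strictly increasing function of $a^\top P_ka$. The condition is therefore a *wall* $a^\top P_ka\le\beta$, and every wall arises in this way. In particular, convex corridors give convex admissible sets.

**Remark 1.** A constraint $P\preceq P'$ is a family of walls. For diagonal $A\succeq0$, consider the walls $a^\top Pa\le\beta$ with $a=(\pm\sqrt{A_{11}},\dots,\pm\sqrt{A_{dd}})$. Averaging over the signs shows that they imply $\langle A,P\rangle\le\beta$. For diagonal $P$ they are equivalent to it.

### 3.4 Schedules and paths

A *path* is a right-continuous function $P(s)\in\mathbb S^d_+$ with finitely many jumps, with slope $W$ between jumps, and with $P_k:=P(s_k)\in\mathcal K_k$. Its cost $J(P)$ is the sum of $\delta(P(s-),P(s))$ over its jumps. It is *lossless* if $P(s)\preceq P(s-)$ at every jump. A *schedule* is a path that jumps only at way points.

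Between jumps, $\frac{d}{ds}\ln\det P=\operatorname{Tr}(WP^{-1})$. By (2), the cost on an interval $(a,b]$ is
$$J(P)=N(P)+\ln\frac{\det P(a)}{\det P(b)}+\sum_{\text{jumps}}\delta(P(s),P(s-)),\qquad N(P):=\int_a^b\operatorname{Tr}(WP^{-1})\,ds.\tag{3}$$
The last sum vanishes for lossless paths. If $W=I$, a unit step leaving $x_k$ contributes $F(P_k)$ to $N$.

**Lemma 2.** *On any interval with a given initial covariance, some lossless schedule has minimum cost among all paths. Every schedule can be made lossless, without increasing its cost, by a procedure that uses no future data.*

*Proof.* See Appendix A. ∎

## 4 Problem Formulation

Let $Q$ be an optimal lossless schedule for the whole route, and let $J^\star=J(Q)$. By (3),
$$N(Q)\le J^\star+\Delta.\tag{4}$$

A *policy with look-ahead $L$* knows $P_0$ and $W$. It chooses $P_k\in\mathcal K_k$ using only the pairs $(s_i,\mathcal K_i)$ with $s_i\le s_k+L$. It may be randomized, in which case the instance is fixed before its random choices. By Lemma 2, lower bounds need only consider lossless policies.

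**Assumption 1.** Every $\mathcal K_k$ is convex.

**Assumption 2.** $W\succ0$, and $P+\ell_{k+1}W\preceq\tau W$ for all $P\in\mathcal K_k$ and $0\le k<K$, where $\mathcal K_0:=\{P_0\}$.

Thus $\tau$ is a distance over which motion noise alone exceeds every admissible covariance. Imposing the bound $\operatorname{Tr}P(s)\le R$ used by Zinage et al. (2023) preserves convexity and gives $\tau=R/\lambda_{\min}(W)$.

The *long-run competitive ratio* $\rho_d(H)$ is the infimum of those $\rho$ for which some policy with look-ahead $H\tau$ satisfies
$$\mathbb E J\le\rho J^\star+C(1+\Delta)$$
on all instances obeying Assumptions 1 and 2. The constant $C$ may depend on $d$ and $H$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $H\ge0$,*
$$\frac{c}{(1+H)^2}\;\le\;\rho_d(H)-1\;\le\;\min\Big\{1,\frac{24}{H^2}\Big\}.$$
*Moreover, $\rho_1(H)=1$ and $\liminf_{d\to\infty}\rho_d(0)>1.41$.*

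*Proof.* Combine Theorems 2–5 below with Theorem 6(a) for $d=1$. ∎

## 5 Algorithms

### 5.1 Projection rule

Define
$$\Psi(P,X)=\operatorname{Tr}(P^{-1}X)-\ln\det(P^{-1}X)-d\;\ge0,$$
which is twice the relative entropy of $\mathcal N(0,X)$ with respect to $\mathcal N(0,P)$.

> **Algorithm 1.** At way point $k$, set $P_k=\arg\min_{X\in\mathcal K_k}\Psi(\hat P_k,X)$.

The objective is strictly convex and has compact sublevel sets in $\mathbb S^d_+$. Under Assumption 1, the minimizer is the unique $P_k\in\mathcal K_k$ with
$$\langle P_k^{-1}-\hat P_k^{-1},\,X-P_k\rangle\le0\qquad\text{for all }X\in\mathcal K_k.\tag{5}$$

For a single violated wall, the rule takes one scalar measurement along the wall normal, just accurate enough to satisfy the constraint. For $\mathcal K_k=\{X\preceq P'\}$, it is the LosslessRefine step of Zinage et al. (2023).

**Lemma 3.** *Under Assumption 1, Algorithm 1 is lossless, and $\Psi(P_k,X)\le\Psi(\hat P_k,X)$ for all $X\in\mathcal K_k$.*

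*Proof.* Taking $X=P_k-\epsilon aa^\top$ in (5), for arbitrary $a$ and small $\epsilon>0$, gives $P_k^{-1}\succeq\hat P_k^{-1}$. The second claim follows from (5) and the identity
$$\Psi(\hat P_k,X)-\Psi(P_k,X)=\Psi(\hat P_k,P_k)-\langle P_k^{-1}-\hat P_k^{-1},X-P_k\rangle.\qquad∎$$

### 5.2 Receding-horizon rule

> **Algorithm 2.** Let $h=L/2>0$. At arc length $jh$, for $j=0,1,\dots$, compute an optimal lossless schedule $P^j$ from the current covariance for the way points in $(jh,(j+2)h]$. Follow it until arc length $(j+1)h$.

No terminal cost is used. Under Assumption 1, equation (3) shows that each window is a convex program.

## 6 Performance without Look-ahead

### 6.1 A dimension-free upper bound

**Theorem 2.** *Under Assumption 1, for any $W\succeq0$, Algorithm 1 satisfies*
$$J\le J^\star+\sqrt{J^\star(J^\star+\Delta+2d)}\le2J^\star+\Delta/2+d.$$
*For this algorithm the factor 2 cannot be reduced, whatever additive constant is allowed. This holds already for planar convex corridors with $\Delta=0$ and $W$ of rank one.*

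*Proof.* We follow $\Psi(P(s),Q(s))$, which starts at zero.

At a way point, first let $Q$ jump from $\hat Q_k$ to $Q_k\preceq\hat Q_k$. The trace term does not increase, so $\Psi$ rises by at most $\ln\det\hat Q_k-\ln\det Q_k$. This is the cost of the jump. Then let $P$ jump, which does not increase $\Psi$ by Lemma 3.

Between way points, $P'=Q'=W$. Differentiation gives
$$\Psi'=2\operatorname{Tr}(WP^{-1})-\operatorname{Tr}(WP^{-1}QP^{-1})-\operatorname{Tr}(WQ^{-1})=-\|Z\|_F^2,$$
where $Z=Q^{1/2}(P^{-1}-Q^{-1})W^{1/2}$. With $E=\int_0^S\|Z\|_F^2\,ds$ and $\Psi_K=\Psi(P_K,Q_K)$, we obtain
$$E+\Psi_K\le J^\star.\tag{6}$$

Both schedules are lossless, so (3) gives
$$J-J^\star=N(P)-N(Q)+\ln\det(P_K^{-1}Q_K).$$
The integrand of $N(P)-N(Q)$ is the Frobenius inner product of $Z$ and $Q^{-1/2}W^{1/2}$. By the Cauchy–Schwarz inequality,
$$N(P)-N(Q)\le\sqrt{E\,N(Q)}.$$

Write the eigenvalues of $P_K^{-1}Q_K$ as $e^{u_i}$. Then
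$$\Psi_K=\sum_i(e^{u_i}-1-u_i)\ge\tfrac12\sum_{u_i>0}u_i^2,$$
and hence $\sum_iu_i\le\sqrt{2d\,\Psi_K}$. Therefore
$$J-J^\star\le\sqrt{E\,N(Q)}+\sqrt{2d\,\Psi_K}\le\sqrt{(E+\Psi_K)(N(Q)+2d)}.$$
Now apply (4) and (6). Sharpness is proved in Appendix B. ∎

### 6.2 A lower bound for all policies

**Theorem 3.** *Even for convex corridors with $W=I$ and $\Delta=0$,*
$$\liminf_{d\to\infty}\rho_d(0)\ge\frac{\ln4+\pi/\sqrt3}{\ln2+\pi/2}>1.41 .$$

*Proof.* See Appendix C. ∎

## 7 Performance with Look-ahead

### 7.1 Outline of the proof

By (3), the running cost of a lossless schedule is $\operatorname{Tr}(WP^{-1})$, which is strictly convex when $W\succ0$. Two optimal schedules therefore cannot stay far apart for long, since their average would improve on one of them. We show that they come within distance $O(d\tau/L)$ inside a window of length $L$, whatever their boundary values. Algorithm 2 loses only this much per window, while $N(Q)$ is at least $dL/\tau$ per window.

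For the lower bound, we build a corridor that can carry a covariance perturbation of size $y$ through $n$ steps at cost $O(ny^2)$. The perturbation earns a saving of order $|y|$ if its sign matches a constraint at the far end. Taking $|y|$ of order $1/n$ gives a relative saving of order $n^{-2}$.

### 7.2 Distance between optimal schedules

For two paths $P$ and $Q$, put
$$\sigma(s)=\delta(P(s),Q(s))+\delta(Q(s),P(s))=\sum_i\big|\ln\lambda_i(P(s)^{-1}Q(s))\big|.$$

**Lemma 4.** *Under Assumptions 1 and 2, let $P$ and $Q$ be lossless schedules bounded by $\tau W$. Suppose that each is optimal, from its own initial covariance, on an interval containing $(a,b)$. Then, for $0<r<(b-a)/2$,*
$$\int_{a+r}^{b-r}\sigma(s)^2\,ds\le\frac{8d^2\tau^2}{r}.$$

*Proof.* The average $M=(P+Q)/2$ is lossless, and it is admissible by Assumption 1. Take $u<v$ in $(a,b)$, neither of them a way point. Modify $P$ by jumping to $M$ at $u$ and back at $v$. This cannot lower its cost. By (2) and (3), with $N$ taken over $(u,v)$, this says
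$$N(P)-N(M)\le\delta(M(u),P(u))+\delta(P(v),M(v)).$$

Add the same inequality for $Q$. At any fixed $s$, the matrices $P$ and $Q$ can be diagonalized by one congruence. Each diagonal entry of $M$ then lies between the corresponding entries $p_i$ and $q_i$. So both $\delta(M,P)+\delta(M,Q)$ and $\delta(P,M)+\delta(Q,M)$ are at most $\sigma$, and
$$\int_u^v\langle W,\,P^{-1}+Q^{-1}-2M^{-1}\rangle\,ds\le\sigma(u)+\sigma(v).\tag{7}$$

The same diagonalization shows that $P^{-1}+Q^{-1}-2M^{-1}\succeq0$. Since $W\succeq M/\tau$, the integrand is at least
$$\frac1\tau\sum_i\Big(\frac{(p_i+q_i)^2}{2p_iq_i}-2\Big)=\frac1\tau\sum_i\Big(\cosh\ln\frac{q_i}{p_i}-1\Big)\ge\frac{\sigma^2}{2d\tau}.$$

Let $E(t)=\int_{a+t}^{b-t}\sigma^2\,ds$. For almost every $t\in(0,r)$, inequality (7) yields
$$E(t)^2\le4d^2\tau^2\big(\sigma(a+t)+\sigma(b-t)\big)^2\le-8d^2\tau^2E'(t).$$
If $E(r)>0$, then $(1/E)'\ge1/(8d^2\tau^2)$ almost everywhere on $(0,r)$. Integrating proves the claim. ∎

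### 7.3 Upper bound

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$J\le J^\star+\frac{24\,d\,\tau S}{L^2}\le J^\star+24\Big(\frac\tau L\Big)^2(J^\star+\Delta).$$

*Proof.* Let $m\ge0$ be the least integer with $(m+2)h\ge S$. For $0\le j<m$, apply Lemma 4 to $P^j$ and $Q$ on $(jh,(j+2)h)$ with $r=h/2$. Write $\sigma_j$ for their distance. The mean of $\sigma_j^2$ over $((j+1)h,(j+\frac32)h)$ is at most $32d^2\tau^2/h^2$. Hence this interval contains a point $t_j$, not a way point, with
$$\sigma_j(t_j)\le6d\tau/h.$$

Let $Y^j$ be the path that follows the algorithm until $(j+1)h$, continues along $P^j$ until $t_j$, and then jumps to $Q$. Put $Y^{-1}=Q$. The paths $Y^j$ and $Y^{j-1}$ agree up to $jh$ and from $t_j$ onward.

One competitor in window $j$ follows $Y^{j-1}$ until $t_j$ and then jumps to $P^j$. Since $P^j$ is optimal, the costs on $(jh,t_j)$ satisfy
$$J(P^j)\le J(Y^{j-1})+\delta(Q(t_j),P^j(t_j)).$$
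Adding the jump of $Y^j$ at $t_j$ gives, over the whole route,
$$J(Y^j)\le J(Y^{j-1})+\sigma_j(t_j).$$

From $mh$ onward the algorithm sees all remaining constraints, so its continuation is optimal. Thus
$$J\le J(Y^{m-1})\le J^\star+6md\tau/h.$$
The first inequality follows from $m\le S/h$. For the second, $Q\preceq\tau W$ and (4) give
$$dS/\tau\le N(Q)\le J^\star+\Delta.\qquad∎\tag{8}$$

### 7.4 Matching lower bound

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$, every $L\ge0$ and every policy with look-ahead $L$, there are convex corridors with $W=I$, unit steps, $\tau=4$, $\Delta=0$ and arbitrarily large $J^\star$ on which*
$$\mathbb EJ\ge\big(1+c(1+L)^{-2}\big)J^\star.$$

*Proof.* We first take $d=2$.

**Nominal schedule.** Define
$$\bar P=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad G=-\nabla F(\bar P)=\frac15\begin{pmatrix}7&-4\\-4&3\end{pmatrix}.$$
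Then $\det\bar P=1$, $F(\bar P)=\ln5$ and $\bar P\prec3I$. Write a schedule as $P_k=\Pi^k(\bar P+D_k)\Pi^k$, with $D_0=0$. The transition at $k$ is lossless exactly when
$$\operatorname{diag}(2,0)+\Pi D_{k-1}\Pi-D_k\succeq0.\tag{9}$$
Put $v_k=(D_k)_{11}$ and $w_k=(D_k)_{22}$. Then (9) implies $w_k\le v_{k-1}$. By convexity,
$$F(P_k)-\ln5\ge-\langle G,D_k\rangle.\tag{10}$$

**Constraints.** Let $\kappa=1/10$. For $\mu,\nu\in[0,\kappa]$, the matrix $G+\operatorname{diag}(\mu,-\nu)$ is positive definite. Denote by $\mathsf C(\mu,\nu)$ the constraint $\langle G+\operatorname{diag}(\mu,-\nu),D_k\rangle\le0$, that is,
$$-\langle G,D_k\rangle\ge\mu v_k-\nu w_k.$$

The route consists of $m$ episodes of $n=\lfloor L\rfloor+3$ way points each. They are followed by one last way point $K=mn+1$ with the constraint $D_K\preceq0$, so $\Delta=0$. Every way point also requires $P_k\preceq3I$, which gives $\tau=4$. Number the way points of an episode $1,\dots,n$ and impose:

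- at way point $1$, the constraint $\mathsf C(\kappa/2,0)$;
- at way points $2,\dots,n-1$, both $\mathsf C(\kappa,0)$ and $\mathsf C(0,\kappa)$;
- at way point $n$, the constraint $\mathsf C(0,\nu_n)$, where $\nu_n\in\{0,\kappa\}$ is chosen by a fresh fair coin.

**Cost of the policy.** Define $\nu_k=\kappa-\nu_{k+1}$ for $k=n-1,\dots,2$. At each intermediate way point, $\mathsf C(\nu_{k+1},\nu_k)$ is one of the two imposed constraints. Summing over the episode gives
$$-\sum_{k=1}^n\langle G,D_k\rangle\ge\Big(\frac\kappa2-\nu_2\Big)v_1+\sum_{k=2}^n\nu_k(v_{k-1}-w_k)\ge\Big(\frac\kappa2-\nu_2\Big)v_1.\tag{11}$$
Since $n-1>L$, the bounded variable $v_1$ is independent of the coin. The right side therefore has mean zero. By (3), (10) and $\det P_K\le1$, the cost averaged over the coins is at least $K\ln5$. So some fixed sequence of coins gives
$$\mathbb EJ\ge K\ln5.\tag{12}$$

**Cost with foresight.** In each episode choose a small $y$ whose sign is opposite to that of $\kappa/2-\nu_2$, with the same $|y|$ in every episode. Set
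$$(v_1,w_1)=(y,0),\qquad (v_k,w_k)=(-v_{k-1},v_{k-1})\ \ (1<k<n),\qquad (v_n,w_n)=(0,v_{n-1}).$$
Since $G_{12}\ne0$, the off-diagonal entry of $D_k$ can be chosen to make the constraints $\mathsf C$ tight. At intermediate way points the two resulting equations coincide, because $v_k=-w_k$. We have $\|D_k\|=O(|y|)$, so $0\prec P_k\preceq3I$ for small $y$.

Equality now holds throughout (11), and its right side is $-\kappa|y|/2$. The error in (10) is $O(y^2)$ per step.

At every transition, including those between episodes, the matrix in (9) has $(1,1)$ entry at least 1, off-diagonal entry $O(|y|)$ and $(2,2)$ entry zero. It is therefore $\succeq-O(y^2)I$. So each term of the last sum in (3) is also $O(y^2)$. For an absolute constant $C_0$,
$$J^\star\le K\ln5+m\big(C_0ny^2-\kappa|y|/2\big).$$
Take $|y|=\kappa/(4C_0n)$, enlarging $C_0$ if necessary to make $y$ small. Then $J^\star\le K\ln5-c_0m/n$ for every sequence of coins, with $c_0>0$ absolute. Together with (12) and $K\le2mn$, this proves the ratio. By (8), $J^\star\to\infty$ as $m\to\infty$.

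**Realization by walls.** The perturbation just constructed is a multiple of a nonzero matrix $X_k$, which for $k<n$ does not depend on the coin. This matrix is orthogonal to the positive definite matrices defining the constraints $\mathsf C$ at $k$. It is thus indefinite, and its quadratic form has two independent null directions $a_+$ and $a_-$, with $a_+^\top X_ka_-\ne0$.

Expanding in this basis shows that every positive definite matrix orthogonal to $X_k$ is a positive combination of $a_+a_+^\top$ and $a_-a_-^\top$. Hence the two walls $a_\pm^\top D_ka_\pm\le0$ imply the constraints $\mathsf C$ at $k$. The schedule with foresight satisfies these walls, so we may impose them instead.

**Higher dimensions.** Use $\lfloor d/2\rfloor$ copies on diagonal blocks, with the same coins. If $d$ is odd, give the last coordinate nominal variance 1 and require $P_{dd}\le1$. Impose $P_k\preceq3I$ and the final constraint on the full matrix.

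The gradient of $F$ at the nominal matrix is block diagonal, so (10) and (11) add over blocks, even for a policy whose covariances are not block diagonal. The saving is multiplied by $\lfloor d/2\rfloor$, while the nominal cost is at most $Kd\ln5$. The constant $c$ is therefore independent of $d$. ∎

## 8 Non-convex Version of the Problem

Arbitrary obstacles give admissible sets that are closed and downward closed, but possibly not convex. The upper bounds below cover all such sets. The lower bounds prescribe the admissible sets directly, and we do not claim that they arise from one fixed obstacle map.

**Theorem 6.** *Drop Assumption 1.*

*(a) For any $W\succeq0$, some deterministic policy without look-ahead has $J\le dJ^\star$. No deterministic policy without look-ahead achieves a smaller factor, even with an additive constant and with $W=0$ and $\Delta=0$.*

*(b) Under Assumption 2, some randomized policy with look-ahead $L>0$ has $\mathbb EJ\le J^\star+(\tau/L)(J^\star+\Delta)$. For $d=2$, $\tau=4$ and $\Delta=0$, every policy with look-ahead $L$ has long-run ratio at least $1+c/(1+L)$, with $c>0$ absolute.*

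*Proof.* See Appendix D. ∎

## 9 Conclusion and Future Work

Along a given convex corridor, planning the covariances in advance saves at most half of the information in the long run. When uncertainty is bounded, the worst-case relative loss of the best policy with look-ahead $L$ is of order $(1+L/\tau)^{-2}$, uniformly in $d\ge2$.

We have not determined $\sup_d\rho_d(0)$, which lies between 1.41 and 2, or the leading constant of the inverse-square law. Choosing the route and the corridor online is a separate problem that these results do not address.

## Appendix A: Proofs of Lemmas 1 and 2

These facts are essentially in Pedram et al. (2022). We give short proofs.

*Lemma 1.* By the Poincaré separation theorem,
$$\delta(X,Y)=\max_B\,\ln\frac{\det B^\top XB}{\det B^\top YB},$$
where $B$ ranges over matrices with independent columns and the empty matrix gives 0. Monotonicity and the triangle inequality follow. For $a\ne0$,
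$$\frac{a^\top(X+V)a}{a^\top(Y+V)a}\le\max\Big\{1,\frac{a^\top Xa}{a^\top Ya}\Big\}.$$
The Courant–Fischer theorem then gives the inequality in (2). The identity in (2) follows from $\ln^+t-\ln^+(1/t)=\ln t$. ∎

*Lemma 2.* By Lemma 1, a jump between way points can be postponed and merged with the next jump at no extra cost. Jumps after the last way point can be dropped. So it suffices to consider schedules.

Given a schedule $P$, put $P'_0=P_0$. Let $P'_k$ be the minimizer in (1) for $X=P'_{k-1}+\ell_kW$ and $Y=P_k$. This uses no future data. The result is lossless, and it is admissible because $P'_k\preceq P_k$. Its cost at step $k$ is $\delta(P'_{k-1}+\ell_kW,P_k)\le\delta(\hat P_k,P_k)$.

Finally, a lossless schedule of cost at most $C$ has $P_k\preceq P_0+s_kW$ and, by (3), $\det P_k\ge e^{-C}\det P_0$. Such schedules form a compact set, so the minimum is attained. The same arguments apply on any subinterval. ∎

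## Appendix B: Sharpness in Theorem 2

Take $d=2$, $P_0=I$, $W=\operatorname{diag}(1,0)$ and $r>1$. For $k=1,\dots,n$, let $\ell_k=2(r-1)r^{k-1}$ and impose
$$\langle A_k,P\rangle\le\frac1{2r-1}+\frac1r,\qquad A_k=\operatorname{diag}\Big(\frac{r^{-k}}{2r-1},\,r^{k-1}\Big),$$
through the walls of Remark 1.

The matrices $P_k=\operatorname{diag}(r^k,r^{-k})$ make these constraints tight and satisfy $P_k^{-1}-\hat P_k^{-1}=(r-1)A_k$. By (5), they are the output of Algorithm 1. Each step costs $\ln(2r-1)$.

Put $\theta=(r-1)/(2r-1)$. The schedule $Q_k=\operatorname{diag}(2r^k-1,\theta r^{-k})$, $k\ge1$, is admissible and lossless, and it costs $n\ln r-\ln\theta$. Append a unit step with $P_{\rm final}=Q_n+W$. This adds no cost for $Q$, and $\det P_{\rm final}=2\theta<1$, so $\Delta=0$.

As $n\to\infty$, both costs diverge and their ratio tends to $\ln(2r-1)/\ln r$. This tends to 2 as $r\downarrow1$. ∎

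## Appendix C: Proof of Theorem 3

Take $W=P_0=P_{\rm final}=I$, and require $P_k\preceq I$ everywhere. All steps have length at most 1, so $\tau=2$. Put
$$q_i=\frac{i^2}{d^2},\qquad b_j=\frac1j\sum_{i\le j}q_i=\frac{(j+1)(2j+1)}{6d^2}.$$

After an initial step of small length $\eta$, the route consists of many independent rounds. A round has $d$ way points spaced $\eta$ apart, followed by a unit step. Draw a uniform permutation $\pi$, and let $T_j=\{\pi(1),\dots,\pi(j)\}$. In the order $j=d,d-1,\dots,1$, the way points impose
$$\frac1j\sum_{i\in T_j}P_{ii}\le b_j$$
through the walls of Remark 1.

Given the constraints up to and including that for $T_j$, the index $\pi(j)$ is uniform on $T_j$. Hence $\mathbb EP_{\pi(j)\pi(j)}\le b_j$ at that way point. By losslessness, this expectation is at most $b_j+d\eta$ when the unit step begins. By (3), the inequality $F(P)\ge\sum_if(P_{ii})$ and Jensen's inequality, the policy pays on average at least $\sum_jf(b_j+d\eta)$ per round.

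With foresight, use the diagonal matrix with $P_{\pi(i)\pi(i)}=q_i$ throughout the round, and use $I$ at the final way point. This schedule is admissible and lossless. It costs at most $\sum_jf(q_j)+2d^3\eta$ per round.

Let the number of rounds tend to infinity, and then let $\eta\to0$. This gives
$$\rho_d(0)\ge\frac{\sum_jf(b_j)}{\sum_jf(q_j)}.$$
We have $j^2/(3d^2)\le b_j\le(j+1)^2/(3d^2)$, and $f$ is monotone. As $d\to\infty$, the quotient therefore converges to
$$\frac{\int_0^1\ln(1+3/t^2)\,dt}{\int_0^1\ln(1+1/t^2)\,dt}=\frac{\ln4+\pi/\sqrt3}{\ln2+\pi/2}.\qquad∎$$

## Appendix D: Proof of Theorem 6

*Part (a), upper bound.* Set $P_k=e^{-t_k}\hat P_k$, with the least admissible $t_k\ge0$. Consider $\phi=\ln^+\lambda_{\max}(Q^{-1}P)$, which starts at zero. Noise does not increase $\phi$, by the quotient inequality in Appendix A. A jump of $Q$ increases $\phi$ by at most the cost of that jump.

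After that jump, $e^{-\phi}\hat P_k\preceq Q_k$ is admissible. So $t_k\le\phi$, and the policy's move lowers $\phi$ by $t_k$. Thus $J=d\sum_kt_k\le dJ^\star$.

*Part (a), lower bound.* Take $W=0$, $P_0=P_{\rm final}=I$ and $T>0$. Let $u_k$ be a unit eigenvector for the largest eigenvalue of the policy's $P_{k-1}$, and put
$$\mathcal K_k=\{P\preceq I:\ u_k^\top P^{-1}u_k\ge e^T\}.$$
Since $\det P_{k-1}\ge e^{-J}$, that eigenvalue is at least $e^{-J/d}$. Step $k$ therefore costs at least
$$\ln\frac{u_k^\top P_k^{-1}u_k}{u_k^\top P_{k-1}^{-1}u_k}\ge T-\frac Jd .$$
Summing over $k$ gives $J\ge TdK/(d+K)$.

A union bound on the sphere gives a unit vector $u$ with $|u^\top u_k|\ge\epsilon$ for all $k$, where $\epsilon>0$ depends only on $K$ and $d$. The constant schedule $(I+\epsilon^{-2}e^Tuu^\top)^{-1}$ is admissible and costs at most $T+\ln(1+\epsilon^{-2})$. Let $T\to\infty$ and then $K\to\infty$.

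*Part (b), upper bound.* We use a random offset, as in Lin et al. (2020). Cut the route at points spaced $L$ apart, with a uniform offset. On each piece, follow an optimal schedule from the current covariance.

On the piece starting at a cut $t$, one competitor jumps to $Q$ at once. That jump costs at most
$$\delta(\tau W,Q(t))=\ln\det(\tau WQ(t)^{-1})\le\tau\operatorname{Tr}(WQ(t)^{-1}).$$
Summing over the cuts and averaging gives $\mathbb EJ\le J^\star+(\tau/L)N(Q)$. Now apply (4).

*Part (b), lower bound.* Take $W=I$, unit steps, $P_0=P_{\rm final}=2I$, and episodes of $n=\lfloor L\rfloor+3$ way points. The first $n-2$ require either $P\preceq\operatorname{diag}(1,3)$ or $P\preceq\operatorname{diag}(3,1)$. Way point $n-1$ requires one of these two, selected by a fair coin. Way point $n$ requires $P\preceq2I$.

With foresight, hold the selected matrix at the first $n-1$ way points and then take $2I$. This schedule is lossless and minimizes $F$ at every way point.

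For a policy, fix one alternative that its first covariance satisfies. With probability $1/2$ the coin selects the other, say $\operatorname{diag}(3,1)$. At the first way point where $P\preceq\operatorname{diag}(3,1)$, losslessness gives $P_{11}\le2$. There $F(P)\ge f(2)+f(1)$, which exceeds the minimum $f(3)+f(1)$ by $\ln(9/8)$.

By (3), the expected excess is at least $\frac12\ln(9/8)$ per episode, while the optimum is at most $n$ per episode. ∎
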